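# Object Identity Makes Resolution Non-Elementary: Tight Bounds for Function-Free Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

The completeness argument for theory refinement under OI-implication appeals to a bound on the number of OI-resolution steps. We determine the best such bound for clauses without function symbols or constants. We use infinite domains and arbitrary OI-unifiers, a reading under which OI-resolution is sound and complete. For every fixed language of maximum arity $r\ge3$ and clauses with at most $n$ variables, the worst-case length of a shortest deduction is a tower of $r-1$ exponentials topped by $\Theta(n)$. For $r=2$ it is $2^{\Theta(n^2)}$. The tower already arises with a single non-Horn premise that θ-subsumes the conclusion in the ordinary sense. We also exhibit a clause of 9 literals that OI-implies a clause of 21 literals, although every deduction takes more than $10^{55000}$ steps. For Horn theories over a fixed language, polynomially many steps suffice.

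## 1 Motivation

Under *object identity* (OI), distinct terms of a clause stand for distinct objects. This bias was brought into relational learning to tame the search spaces ordered by θ-subsumption and implication, which have no ideal refinement operators [Nienhuys-Cheng and de Wolf, 1997]. It comes with its own implication and its own resolution rule, connected by a subsumption theorem [Esposito *et al.*, 2001].

Fanizzi, Ferilli, Di Mauro and Basile [2003] build on this theorem to define refinement operators for whole theories. Their completeness argument follows an OI-derivation, forwards to specialize and backwards to generalize. At the end of their Section 4 they single out an advantage over the standard setting: the number of OI-resolution steps is bounded, on the ground that clause sizes change monotonically. They give no explicit bound.

We show that, for function-free clauses, a bound does exist, but it is not elementary and clause sizes are not monotone. Let $\mathrm{tw}_1(x)=x$ and $\mathrm{tw}_{i+1}(x)=2^{\mathrm{tw}_i(x)}$. Fix a language of maximum arity $r$, and consider clauses with at most $n$ variables. With the conventions of Section 2, the worst-case cost of an optimal deduction is as follows, where width means variables per clause.

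| Premises | Length | Depth | Width |
|---|---|---|---|
| Horn | polynomial | polynomial | at most $2n$ |
| arbitrary, $r=2$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| arbitrary, $r\ge3$ | $\mathrm{tw}_r(\Theta(n))$ | $\mathrm{tw}_r(\Theta(n))$ | $\mathrm{tw}_r(\Theta(n))$ |

Without object identity, $2^{O(n^r)}$ steps always suffice, since Skolemizing the conclusion leaves a Herbrand base of $O(n^r)$ atoms. The examples behind our towers need no ordinary resolution step at all.

We know of no earlier quantitative bounds for OI-resolution. The closest work is in propositional proof complexity. Krishnamurthy and Moll [1981] proved a width lower bound for the ground formulas expressing Ramsey's theorem for graphs, and Pudlák [2012] proved a size lower bound for such formulas. Riis [2001] showed that a fixed sentence without models has tree-like ground refutations polynomial in the size of the domain. We ask instead how the cost depends on the clauses, with no domain fixed. OI-resolution renames variables for free, so it resembles resolution with the symmetry rule of Krishnamurthy [1985]. Our counting step is in the spirit of his use of symmetry.

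The combinatorial ingredients are known: the indiscernibles of Ramsey [1930], the argument of Erdős and Rado [1952], the colourings of Erdős and Hajnal, and the colour reduction of Naor and Stockmeyer [1995]. Our contribution is their transfer to OI-deductions, a construction that compresses a hard theory into one premise, and an upper bound on length of the same tower height. Searching exhaustively over a domain of Ramsey size would cost one more exponential.

Section 2 fixes the semantics and the calculus. Section 3 relates deductions to finite models. Section 4 proves the bounds and applies them to refinement chains, and Section 5 discusses their scope.

## 2 Deduction and Object Identity

A *language* $\Sigma$ is a finite set of predicates, and $r$ denotes its maximum arity. All terms are variables. A clause is a finite set of literals and a theory is a finite set of clauses. We write $v(C)$ for the number of variables of $C$. A *variant* of $C$ is its image under an injective renaming.

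### 2.1 Semantics and Proof Theory

**Definition 2.1** *An interpretation $I$* falsifies *a clause $C$ iff some injective map from the variables of $C$ into $I$ makes every literal of $C$ false. It is an* OI-model *of $T$ iff it falsifies no clause of $T$. We write $T\models_{OI}D$ iff no infinite OI-model of $T$ falsifies $D$.*

**Definition 2.2** *$C$* θ$_{OI}$-subsumes *$D$ iff a variant of $C$ is a subset of $D$. Let $C'$ and $D'$ be variants of $C$ and $D$, possibly sharing variables, with $A\in C'$ and $\neg A\in D'$. Then $(C'\setminus\{A\})\cup(D'\setminus\{\neg A\})$ is an* OI-resolvent *of $C$ and $D$.*

These definitions depart in two respects from the wording of [Fanizzi *et al.*, 2003]: domains are infinite, and unifiers need not be most general. The subsumption theorem (Theorem 2.1 there) requires both conventions.

**Example 2.1** The clauses $\{q(Z)\}$ and $\{\neg q(Z),p(X_1),\dots,p(X_N)\}$ resolve, with a most general unifier, to $\{p(X_1),\dots,p(X_N)\}$. Take $N$ objects, with $q$ true and $p$ false everywhere. Both premises hold, the second vacuously, but the resolvent is falsified. So the rule is unsound if any finite domain size is admitted.

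**Example 2.2** The clause $\{p(X),p'(X)\}$ holds in every OI-model of $\{p(X),q\}$ and $\{p'(Y),\neg q\}$. Standardizing apart and using a most general unifier yields only $\{p(X),p'(Y)\}$, which does not θ$_{OI}$-subsume it. So the parents must be allowed to share further variables.

Steps with most general unifiers are a special case of Definition 2.2, and our lower bounds cover them too. Soundness and completeness for the definitions above follow from Lemma 3.1 and Theorem 4.3.

### 2.2 Measures of Deductions

**Definition 2.3** *An* OI-deduction *of $D$ from $T$ is a sequence of clauses, each a member of $T$ or an OI-resolvent of two specified earlier ones, whose last clause θ$_{OI}$-subsumes $D$. Its* length *is the number of resolvents. Its* depth *is the largest number of resolution steps on a path to the last clause. Its* width *is the largest $v(E)$ over its clauses $E$.*

Depth never exceeds length. The least depth is the number of rounds of the closure $\mathcal R^k_{OI}(T)$ of [Fanizzi *et al.*, 2003] needed to obtain a clause that θ$_{OI}$-subsumes $D$.

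## 3 Finite Models and Object Identity

### 3.1 Properties of Small Deductions

A small deduction remains sound on a large finite domain. The proof is the usual adversary argument for resolution.

**Lemma 3.1** *Let $I$ be an interpretation with $N$ elements, $N$ possibly infinite, that falsifies $D$. Consider an OI-deduction of $D$ from $T$ of depth $h$ and width $w$.*

*(a) If $v(D)+rh\le N$, then $I$ falsifies a clause of $T$ with at most $v(D)+rh$ variables.*

*(b) If $w+r\le N$, then $I$ falsifies a clause of $T$.*

**Proof:** The last clause $E_0$ θ$_{OI}$-subsumes $D$. Hence $I$ falsifies it, and $v(E_0)\le v(D)$.

Suppose that $I$ falsifies $E_i$, a resolvent upon the atom $A$, and that $v(E_i)+r\le N$. Extend the falsifying map injectively to the variables of $A$. The parents of $E_i$ have variants contained in $E_i\cup\{A\}$ and $E_i\cup\{\neg A\}$. So $I$ falsifies one parent $E_{i+1}$, and $v(E_{i+1})\le v(E_i)+r$.

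The condition $v(E_i)+r\le N$ holds whenever $E_i$ is a resolvent. In (a) this is because $i<h$ and $v(E_i)\le v(D)+ri$. In (b) it is because $v(E_i)\le w$. The walk therefore ends in $T$. ∎

For infinite $N$ this is soundness. For finite $N$ it gives the following.

**Proposition 3.1** *If an OI-model of $T$ with $N$ elements falsifies $D$, then every OI-deduction of $D$ from $T$ has depth greater than $(N-v(D))/r$ and width greater than $N-r$.*

### 3.2 From Theories to Single Clauses

We now turn a theory with only finite models into an implication between two clauses. The idea is to make $m$ clauses compete for $m-1$ objects.

**Definition 3.1** *Let $C_1,\dots,C_m$, with $m\ge2$, be non-tautological clauses with pairwise disjoint variables. Mark a variable $U_i$ of each $C_i$, such that every literal containing $U_i$ also contains another variable. Let $W_1,\dots,W_{m-1}$ be new variables, called* hubs. *The* hub pair *of these clauses is*

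$$C=\bigcup_{i=1}^m C_i,\qquad D=\bigcup_{i=1}^m\ \bigcup_{h=1}^{m-1}C_i\{U_i/W_h\}.$$

*The set of literals of $C$ that contain no marked variable is denoted by $C^\circ$.*

**Lemma 3.2** *Let $(C,D)$ be the hub pair of a theory $T=\{C_1,\dots,C_m\}$ that has no infinite OI-model.*

*(a) $v(D)=v(C)-1$, and $C$ θ-subsumes $D$ by a substitution that identifies just two variables.*

*(b) $C\models_{OI}D$.*

*(c) Suppose that $T$ has an OI-model $G$ with $N$ elements, and that an injective map $\gamma$ from the unmarked variables of $C$ into $G$ makes all literals of $C^\circ$ false. Then an OI-model of $C$ with $N+m-1$ elements falsifies $D$. In particular, $D$ is not a tautology.*

**Proof:** *(a)* The $m$ marked variables are replaced by $m-1$ hubs. For the substitution, send $U_i$ to $W_i$ for $i<m$, and $U_m$ to $W_1$.

*(b)* Let an infinite $I$ falsify $D$ through a map $\eta$. The elements outside the range of $\eta$ form an infinite interpretation, which falsifies some $C_i$. Allot a different hub to each of the other $m-1$ clauses. Map the unmarked variables of these clauses by $\eta$, and each marked variable to the image of its hub. Together with the map for $C_i$, this is an injective map that falsifies $C$.

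*(c)* Add the hubs to $G$ as new elements, and extend $\gamma$ by the identity on them. A literal of $D$ that contains a hub has the form $L\{U_i/W_h\}$ with $L\in C_i$. It determines $h$, it determines $i$ through its other variable, and hence it determines $L$. No $C_i$ is a tautology, so no two such literals are complementary. We can therefore interpret the atoms involving hubs so that all these literals are false under $\gamma$. The other literals of $D$ are those of $C^\circ$, so $D$ is falsified.

If an injective map falsified $C$, then one of the $m$ clauses $C_i$ would avoid all $m-1$ hubs. That clause would be falsified in $G$, which is impossible. ∎

## 4 Tight Bounds for OI-deductions

### 4.1 Lower Bounds

We first let the arity grow and keep the number of literals constant. Put $N_3=4$ and $N_{r+1}=\binom{N_r}{N_r/2}$. All these numbers are even, and $N_4=6$, $N_5=20$, $N_6=184756$. For even $q\ge10$ we have $\binom q{q/2}\ge 2^q/(q+1)\ge2\cdot2^{q/2}$. Hence $N_7>10^{55600}$, and $N_r\ge2\,\mathrm{tw}_{r-4}(10)$ for $r\ge5$.

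A colouring $\chi$ of the injective $j$-tuples of a set is *proper* iff $\chi(x_1,\dots,x_j)\ne\chi(x_2,\dots,x_{j+1})$ for all distinct $x_1,\dots,x_{j+1}$. The next lemma comes from distributed colouring [Naor and Stockmeyer, 1995; Rybicki and Suomela, 2015, Section 3]. We recall its short proof.

**Lemma 4.1** *For $r\ge3$, the injective $r$-tuples of an $N_r$-element set have a proper 3-colouring.*

**Proof:** The identity properly colours the 1-tuples with $N_r$ colours. Suppose that $\chi$ properly colours the $j$-tuples with $\binom q{q/2}$ colours, viewed as the $q/2$-subsets of $\{1,\dots,q\}$. Set

$$\chi'(x_1,\dots,x_{j+1})=\min\big(\chi(x_1,\dots,x_j)\setminus\chi(x_2,\dots,x_{j+1})\big).$$

This $q$-colouring is proper, because $\chi(x_2,\dots,x_{j+1})$ contains $\chi'(x_2,\dots,x_{j+2})$ and not $\chi'(x_1,\dots,x_{j+1})$. After $r-3$ rounds we have a proper 4-colouring of the $(r-2)$-tuples.

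An $r$-tuple has three consecutive windows of length $r-2$, with colours $\alpha,\beta,\gamma$. Give it the colour $\beta$ if $\beta\ne4$, and $\min(\{1,2,3\}\setminus\{\alpha,\gamma\})$ otherwise. Two consecutive $r$-tuples have different middle colours. If one of these is 4, its replacement differs from the other. So the result is proper. ∎

**Theorem 4.1** *For every $r\ge6$ there are clauses $C$ and $D$ over three $r$-ary predicates such that:*

- *$C$ has 9 literals and $4r+3$ variables, and $D$ has 21 literals and $4r+2$ variables;*
- *$D$ is not a tautology, $C$ θ-subsumes $D$, and $C\models_{OI}D$;*
- *every OI-deduction of $D$ from $C$ has depth greater than $N_r/r-4$ and width greater than $N_r-r$.*

**Proof:** *(construction)* Take the hub pair of the four clauses

$$C_i=\{\neg p_i(Y^i_1,\dots,Y^i_r),\ \neg p_i(Y^i_2,\dots,Y^i_{r+1})\}\quad(i=1,2,3),$$

$$C_4=\{p_1(X_1,\dots,X_r),\ p_2(X_1,\dots,X_r),\ p_3(X_1,\dots,X_r)\},$$

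with $Y^1_1,Y^2_1,Y^3_1,X_1$ marked. Each of $C_1,C_2,C_3$ contributes 4 literals to $D$, and $C_4$ contributes 9.

*(no infinite model)* In an infinite OI-model of $C_4$, take an infinite sequence of distinct elements. Colour each increasing $r$-tuple by some $i$ such that $p_i$ holds of it. By Ramsey's theorem there is a monochromatic set of size $r+1$, and it falsifies one of $C_1,C_2,C_3$.

*(finite model)* On $N_r$ elements, let $p_i$ hold of the tuples that have colour $i$ in Lemma 4.1. This is an OI-model of the four clauses.

Arrange any $2r+1$ elements in a circle. Their windows of length $r$ form a properly coloured odd cycle, so all three colours occur. Since $N_r\ge3(2r+1)$, we can choose three disjoint tuples, one of each colour, and $r-1$ further elements. These give the map required in Lemma 3.2(c).

*(bounds)* By Lemma 3.2, $C$ θ-subsumes and OI-implies $D$, while an OI-model of $C$ with $N_r+3$ elements falsifies $D$. Apply Proposition 3.1. ∎

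**Example 4.1** For $r=7$ the two clauses have 31 and 30 variables. Every OI-deduction has more than $10^{55000}$ steps, and it contains a clause with more than $10^{55000}$ literals.

This shows where the monotonicity argument breaks. Proposition 2.3 of [Fanizzi *et al.*, 2003] limits the size of a clause that implies $D$ *by itself*. An intermediate resolvent need not do so.

We next fix the language. We use the following published bounds. For every $r\ge2$ there is $\delta>0$ such that, for all large $k$, the $r$-subsets of some set of size at least $\mathrm{tw}_r(\delta k)$ can be coloured with no monochromatic $k$-set. Two colours suffice for $r=2$ [Erdős, 1947]. Four suffice for $r\ge3$, by a theorem of Erdős and Hajnal; see [Conlon *et al.*, 2013, inequality (1)]. In both cases the colours can be taken from $\{0,\dots,r!\}$.

**Theorem 4.2** *Let $p$ be a predicate of arity $r\ge2$. There is $\varepsilon>0$ such that, for all large $n$, there are clauses $C$ and $D$ over $p$ alone, with at most $n$ variables each, such that:*

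- *$D$ is not a tautology, $C$ θ-subsumes $D$, and $C\models_{OI}D$;*
- *every OI-deduction of $D$ from $C$ has depth and width at least $\mathrm{tw}_r(\varepsilon n)$.*

**Proof:** *(construction)* Let $\tau_1,\dots,\tau_m$ list all sets of permutations of $\{1,\dots,r\}$, so $m=2^{r!}$. Put $K=\lfloor n/m\rfloor$ and $k=K-m(r-1)$. The clause $C_i$ has variables $X^i_1,\dots,X^i_K$, the last of which is marked. For all $j_1<\dots<j_r$ and each permutation $\sigma$, it contains the atom

$$p(X^i_{j_{\sigma(1)}},\dots,X^i_{j_{\sigma(r)}}),$$

negated if $\sigma\in\tau_i$ and unnegated otherwise. Let $(C,D)$ be the hub pair.

*(no infinite model)* Along an infinite sequence of distinct elements, colour each increasing $r$-tuple by the set of its permutations that satisfy $p$. Ramsey's theorem gives a monochromatic $K$-set. If its colour is $\tau_i$, it falsifies $C_i$.

*(finite model)* Let $V_0$, of size at least $\mathrm{tw}_r(\delta k)$, carry a colouring with no monochromatic $k$-set. For $i\ge1$ let $V_i$ be the set of the $K-1$ unmarked variables of $C_i$. The domain of $G$ is the disjoint union of $V_0,\dots,V_m$.

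The *weight* of an $r$-set is the number of its orderings that satisfy $p$. Weights of different $r$-sets can be prescribed independently. Make $p$ false on tuples with repetitions, and define it elsewhere as follows.

- Inside $V_0$, the weight of an $r$-set is its colour.
- Inside $V_i$, for $i\ge1$, the literals of $C^\circ$ are made false. All $r$-subsets of $V_i$ then have weight $|\tau_i|$.
- Any other $r$-set $e$ receives a weight different from $|\tau_i|$ for every $i\ge1$ with $|e\cap V_i|=r-1$. There are at most two such $i$, and there are $r!+1\ge3$ weights.

Suppose that $G$ falsifies some $C_i$. Then all $r$-subsets of some $K$-set $H$ have the same weight. If $|H\cap V_j|\ge r$ for some $j\ge1$, this weight is $|\tau_j|$. But $|H|>|V_j|$, so $H$ also contains an $r$-set with exactly $r-1$ elements in $V_j$, and that set has a different weight. Hence $|H\cap V_j|\le r-1$ for all $j\ge1$. This leaves $|H\cap V_0|\ge k$, contrary to the choice of $V_0$.

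*(bounds)* Lemma 3.2 applies, with $\gamma$ the identity. By Proposition 3.1, depth exceeds $(\mathrm{tw}_r(\delta k)-n)/r$ and width exceeds $\mathrm{tw}_r(\delta k)-r$. Since $k=n/m-O(1)$, the claim follows. ∎

### 4.2 Upper Bounds

We build deductions by case analysis. The saving comes from treating cases that differ by a renaming only once.

**Definition 4.1** *A clause $E$* closes *a finite set of literals $S$ iff $E$ θ$_{OI}$-subsumes the clause formed by the complements of the literals of $S$.*

Two facts will be used throughout.

**(R)** If $E$ closes $S$, it closes every set that contains a variant of $S$.

**(B)** If $E_1$ closes $S\cup\{A\}$ and $E_2$ closes $S\cup\{\neg A\}$, then $S$ is closed by $E_1$, by $E_2$, or by one of their OI-resolvents.

Fact (R) is immediate. For (B), take the two witnessing variants. If the first omits $\neg A$ or the second omits $A$, that clause already closes $S$. Otherwise resolve them upon $A$.

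Let $\pi$ be a set of literals that all contain a distinguished variable $Z$. Write $\pi[W]$ for the result of replacing $Z$ by $W$. For $S$ not containing $Z$, and new variables $Z_1,Z_2,\dots$, put

$$S+t\pi=S\cup\pi[Z_1]\cup\dots\cup\pi[Z_t].$$

This describes a pool of $t$ interchangeable objects.

**Lemma 4.2** *Let $A$ be an atom that contains $Z$ and none of the $Z_l$. From clauses closing $S+t(\pi\cup\{A\})$ and $S+t(\pi\cup\{\neg A\})$, a clause closing $S+2t\pi$ can be derived with at most $t^2$ further steps and at most $2t$ further depth.*

**Proof:** For $0\le\alpha,\beta\le t$ let

$$S_{\alpha,\beta}=(S+2t\pi)\cup\{A[Z_l]: l\le\alpha\}\cup\{\neg A[Z_l]:\alpha<l\le\alpha+\beta\}.$$

If $\alpha=t$ or $\beta=t$, one of the given clauses closes this set, by (R). Otherwise let $l=\alpha+\beta+1$. Adding $A[Z_l]$ gives a variant of $S_{\alpha+1,\beta}$, and adding $\neg A[Z_l]$ gives $S_{\alpha,\beta+1}$. Apply (B) once to each of these $t^2$ pairs, in decreasing order of $\alpha+\beta$. The last set to be closed is $S_{0,0}$. ∎

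We also need a version of the Erdős–Rado bound in which smaller subsets may have more colours. For positive integers $c$ and $n$, put

$$M_1=2^cn,\qquad M_s=M_{s-1}\cdot2^{\,cs\,M_{s-1}^{\,s-1}}.$$

For fixed $c$ and $s$, induction gives $M_s\le\mathrm{tw}_s(O(n))$.

**Lemma 4.3** *For $1\le j\le s$, let $\chi_j$ colour the $j$-subsets of $\{1,\dots,M_s\}$ with at most $2^{cn^{s-j}}$ colours. Then there is an $n$-set on which every $\chi_j$ is constant.*

**Proof:** The case $s=1$ is the pigeonhole principle. For $s>1$ let $M=M_{s-1}\ge n$. We choose $y_1<\dots<y_M$ from a pool, initially the whole set.

To *process* a set $J$ of at most $s-1$ chosen elements, shrink the pool to a largest colour class of $z\mapsto\chi_{|J|+1}(J\cup\{z\})$. Call that colour $\chi'(J)$; it is arbitrary if the pool is empty. This divides the size of the pool by at most $q_J=2^{cn^{s-1-|J|}}$.

First process $\emptyset$. Then, for $i=1,\dots,M$, remove the least element $y_i$ from the pool and process every such $J$ whose maximum is $y_i$. The product of all the $q_J$ is at most $2^{csM^{s-1}}$. After $i$ choices, the size of the pool is therefore at least $M-i$ times the product of the $q_J$ still to come. So all $M$ choices are possible.

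For $1\le j\le s-1$, the colouring $\chi'$ uses at most $2^{cn^{s-1-j}}$ colours on the $j$-subsets of $\{y_1,\dots,y_M\}$. By induction there is an $n$-set on which $\chi'(J)$ depends only on $|J|$. Since $\chi_{|J|+1}(J\cup\{y\})=\chi'(J)$ for every chosen $y$ above $J$, this set is as required. ∎

**Theorem 4.3** *Fix a language $\Sigma$ of maximum arity $r\ge2$. Let $T\models_{OI}D$, where $D$ is not a tautology and all clauses have at most $n$ variables. Then $D$ has an OI-deduction from $T$ whose depth and width are at most $\mathrm{tw}_r(O(n))$. Its length is at most $2^{O(n^2)}$ if $r=2$, and at most $\mathrm{tw}_r(O(n))$ if $r\ge3$.*

**Proof:** Let $\mathcal X$ be the set of variables of $D$, and let $b$ be the number of atoms over $\mathcal X$. Put $c=|\Sigma|(r+1)^{2r}$ and $M=M_{r-1}$. Take new variables $Y_1,\dots,Y_M,Z$.

For $0\le j<M$, let $\mathcal A_j$ be the set of atoms over $\mathcal X\cup\{Y_1,\dots,Y_j,Z\}$ that contain $Z$. Put $a_j=|\mathcal A_j|$, $a_{-1}=0$, $a=a_{M-1}$ and $P=M2^a$. List $\mathcal A_{M-1}$ as $A_1,\dots,A_a$ so that every $\mathcal A_j$ is an initial segment.

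A *diagram* is a set that contains exactly one of $A,\neg A$ for each atom $A$ over $\mathcal X$, and that includes the complements of the literals of $D$. If every diagram is closed, then (B) yields a clause that θ$_{OI}$-subsumes $D$, with fewer than $2^b$ further steps and at most $b$ further depth. So fix a diagram $\Delta$.

*(states)* Let $\pi$ consist of one literal for each of $A_1,\dots,A_i$. Call $(\pi,j)$ a *state* if either $0\le j<M$ and $a_{j-1}\le i\le a_j$, or $j=M$ and $i=a$. Let $\pi_l$ be the part of $\pi$ whose atoms lie in $\mathcal A_l$, and define

$$S(\pi,j)=\Big(\Delta\cup\bigcup_{l=1}^{j}\pi_{l-1}[Y_l]\Big)+(M-j)2^{a-i}\,\pi .$$

Thus $j$ objects have been taken from the pool, and those that remain all satisfy $\pi$. Note that $S(\emptyset,0)=\Delta$. We close all these sets, in decreasing order of $i+j$.

*(final states)* Let $j=M$. Then $S(\pi,M)$ contains exactly one literal for each atom over $\mathcal X\cup\{Y_1,\dots,Y_M\}$, so it describes an interpretation $F$ on these variables. We show that $F$ falsifies a clause of $T$. Such a clause closes $S(\pi,M)$.

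For $0\le k\le r-1$, a *$k$-pattern* is an atom $B(U_1,\dots,U_k,Z)$ in which all the displayed variables occur and all other variables belong to $\mathcal X$. Choosing one position for each displayed variable and then filling the rest shows that there are at most

$$|\Sigma|\,r^r(n+r)^{r-1-k}\le cn^{r-1-k}$$

$k$-patterns. For $k\ge1$, colour $\{l_1<\dots<l_k\}\subseteq\{1,\dots,M\}$ by the set of $k$-patterns $B$ with $B(Y_{l_1},\dots,Y_{l_k},Z)\in\pi$. Lemma 4.3, with $s=r-1$, gives an $n$-set $H$ on which these colourings are constant.

For $l_1<\dots<l_k<l$ in $H$, the atom $B(Y_{l_1},\dots,Y_{l_k},Y_l)$ is true in $F$ iff $B(Y_{l_1},\dots,Y_{l_k},Z)\in\pi$. Its truth value therefore depends only on $B$, and this also holds for $k=0$. Call $B$ *positive* if it has such instances and they are true.

Define $I$ on $\mathcal X\cup\mathbb N$ as follows. On $\mathcal X$ it agrees with $\Delta$. Any other ground atom has a unique form $B(e_1,\dots,e_k,e)$ with $e_1<\dots<e_k<e$ in $\mathbb N$, and it is true iff $B$ is positive. Since $I$ is infinite and falsifies $D$, it falsifies some $E\in T$. The falsifying map uses at most $n$ numbers. Sending them in order into $\{Y_l:l\in H\}$, and fixing $\mathcal X$, preserves all truth values. Hence $F$ falsifies $E$.

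*(taking an object)* Let $j<M$ and $i=a_j$. Then $(\pi,j+1)$ is a state, its pool is strictly smaller, and $\pi_j=\pi$. Renaming $Y_{j+1}$ to the last pool variable of $S(\pi,j)$ maps $S(\pi,j+1)$ injectively into $S(\pi,j)$. By (R), no step is needed.

*(splitting the pool)* Let $j<M$ and $i<a_j$. Adding $A_{i+1}$ or $\neg A_{i+1}$ to $\pi$ gives two states whose pools have half the size. The part outside the pool is unchanged, because $i\ge a_{j-1}$. Lemma 4.2 closes $S(\pi,j)$ with at most $P^2$ further steps and at most $P$ further depth.

*(cost)* Each $\pi$ with $i<a$ is split at exactly one value of $j$. So there are fewer than $2^a$ splits for each diagram, and at most $a$ on any path. Every set that we close, including those inside Lemma 4.2, has at most $n+P$ variables. Therefore

$$\text{length}\le2^b(1+2^aP^2),\qquad\text{depth}\le b+aP,\qquad\text{width}\le n+P. \tag{1}$$

Here $b\le|\Sigma|n^r$ and $a\le|\Sigma|\,r(n+M)^{r-1}$. If $r=2$, then $M$ and $a$ are $O(n)$ and $b=O(n^2)$. If $r\ge3$, then $M$, $a$ and $b$ are all at most $\mathrm{tw}_{r-1}(O(n))$. The stated bounds follow from (1). ∎

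The two directions now match.

**Theorem 4.4** *Consider pairs $(T,D)$ such that $T\models_{OI}D$ and $D$ is not a tautology.*

*(a) Fix a language of maximum arity $r\ge2$, and allow at most $n$ variables per clause. In the worst case, the least depth and the least width of an OI-deduction are $\mathrm{tw}_r(\Theta(n))$. The least length is $\mathrm{tw}_r(\Theta(n))$ for $r\ge3$, and $2^{\Theta(n^2)}$ for $r=2$.*

*(b) Let the language vary, and allow at most $L$ symbol occurrences in $T$ and $D$. In the worst case, the least length is $\mathrm{tw}_{\Theta(L)}(2)$.*

**Proof:** *(a)* Theorems 4.2 and 4.3 give everything except the lower bound on length for $r=2$. Let $D=\{\neg p(X_i,X_i):i\le n\}$. For each isomorphism type of reflexive binary relation on $n$ points, put into $T$ the clause falsified exactly by the copies of that relation. Then $T\models_{OI}D$.

If one clause is omitted, the corresponding relation, extended by infinitely many isolated points without loops, satisfies the other clauses and falsifies $D$. By soundness, every clause of $T$ must be used. The length is thus at least $|T|/2\ge2^{n^2-n}/(2\cdot n!)$.

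*(b)* The clauses of Theorem 4.1 have $O(r)$ symbols, which gives the lower bound. For the upper bound, keep only the predicates that occur, adding a binary one if necessary. Then $|\Sigma|$, $r$ and $n$ are $O(L)$, and (1) still holds. Since $c,r\le M_1$, each of the fewer than $r$ passages from $M_{s-1}$ to $M_s$ adds a bounded number of exponentials. So do the definition of $M_1$ and the bound (1). ∎

The tower depends on non-Horn premises.

**Proposition 4.1** *Under the hypotheses of Theorem 4.3, if $T$ is Horn, there is an OI-deduction of length $O(n^{2r})$ and width at most $2n$.*

**Proof:** Let $\Gamma$ be the set of atoms negated in $D$. On the infinite domain of all variables, build in stages the least OI-model $I\supseteq\Gamma$ of the definite clauses of $T$. Every stage is invariant under the permutations that fix the variables of $D$. Under these permutations the atoms fall into $O(n^r)$ orbits.

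By induction on stages, we close $\Gamma\cup\{\neg A\}$ for each $A\in I\setminus\Gamma$. By (R), one atom from each orbit suffices. Some variant $A\leftarrow B_1,\dots,B_l$ of a clause of $T$ has its body in earlier stages, with $l=O(n^r)$. This clause closes $\Gamma\cup\{\neg A,B_1,\dots,B_l\}$. Remove each $B_i\notin\Gamma$ by (B), using the clause that closes $\Gamma\cup\{\neg B_i\}$. Every resolvent has at most $2n$ variables.

Since $T\models_{OI}D$, either $I$ contains a positive literal $A$ of $D$, or $I$ falsifies a negative clause of $T$. In the first case $A\notin\Gamma$, and the clause closing $\Gamma\cup\{\neg A\}$ θ$_{OI}$-subsumes $D$. In the second, remove the body atoms of that negative clause in the same way, which closes $\Gamma$. ∎

### 4.3 Refinement Chains of Theories

Passing through intermediate theories cannot reduce the total depth.

**Corollary 4.1** *Let $C$ and $D$ be as in Theorem 4.1, and let $\{C\}=T_0,T_1,\dots,T_\ell=\{D\}$ be theories over their language. Suppose that every non-tautological clause of $T_i$ has an OI-deduction of depth at most $h_i$ from $T_{i-1}$. Then $h_1+\dots+h_\ell>N_r/r-4$.*

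**Proof:** Otherwise $v(D)+r\sum_ih_i\le N_r+3$. Take the OI-model of $C$ with $N_r+3$ elements that falsifies $D$. Applying Lemma 3.1(a) for $i=\ell,\dots,1$ shows that it falsifies a clause of $T_{i-1}$ with at most $v(D)+r(h_i+\dots+h_\ell)$ variables. For $i=1$ that clause is $C$, a contradiction. ∎

Deleting clauses, specializing them under θ$_{OI}$-subsumption and taking unions of their variants all have depth 0. Adding a whole round of resolvents has depth 1. A downward operator made of these moves thus needs non-elementarily many steps to reach $\{D\}$ from $\{C\}$, whatever heuristic guides it. The same holds in reverse for an upward operator made of the inverse moves. An operator may stop sooner at a theory that is merely equivalent to $\{D\}$, but deducing $D$ from that theory then takes the remaining depth.

## 5 Conclusions

For function-free, constant-free clauses over infinite domains, the number of OI-resolution steps is bounded, as Fanizzi *et al.* asserted. For each fixed arity $r\ge3$, however, the best bound is a tower of exactly $r-1$ exponentials, and no elementary bound covers all arities. Identifying two variables, which θ-subsumption does for free, can force OI-resolution to prove an instance of Ramsey's theorem.

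The lower bounds concern deductions and the operators that follow them. They do not limit an operator that tests implication by other means. By the method of Ramsey [1930], OI-implication fails exactly when some interpretation specified by a diagram and a set of positive patterns is a countermodel, and this can be tested in elementary time. Nor do the bounds apply if one seeks only the consequences that also hold in every finite domain, a relation for which Example 2.1 shows the rule to be unsound.

A theory-level learner that needs elementary worst-case guarantees can therefore keep to Horn theories, or test implication directly by Ramsey's method. OI-resolution alone cannot give such guarantees for general clauses.

## References

[Conlon *et al.*, 2013] D. Conlon, J. Fox, and B. Sudakov. An improved bound for the stepping-up lemma. *Discrete Applied Mathematics*, 161:1191–1196, 2013. arXiv:0907.0283.

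[Erdős, 1947] P. Erdős. Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society*, 53:292–294, 1947.

[Erdős and Rado, 1952] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3), 2:417–439, 1952.

[Esposito *et al.*, 2001] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. OI-implication: Soundness and refutation completeness. In *Proceedings of IJCAI*, pages 847–852, 2001.

[Fanizzi *et al.*, 2003] N. Fanizzi, S. Ferilli, N. Di Mauro, and T.M.A. Basile. Spaces of theories with ideal refinement operators. In *Proceedings of IJCAI*, 2003.

[Krishnamurthy, 1985] B. Krishnamurthy. Short proofs for tricky formulas. *Acta Informatica*, 22:253–275, 1985.

[Krishnamurthy and Moll, 1981] B. Krishnamurthy and R.N. Moll. Examples of hard tautologies in the propositional calculus. In *Proceedings of STOC*, pages 28–37, 1981.

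[Naor and Stockmeyer, 1995] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24:1259–1277, 1995.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *LNAI*. Springer, 1997.

[Pudlák, 2012] P. Pudlák. A lower bound on the size of resolution proofs of the Ramsey theorem. *Information Processing Letters*, 112:610–611, 2012.

[Ramsey, 1930] F.P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2), 30:264–286, 1930.

[Riis, 2001] S. Riis. A complexity gap for tree resolution. *Computational Complexity*, 10:179–209, 2001.

[Rybicki and Suomela, 2015] J. Rybicki and J. Suomela. Exact bounds for distributed graph colouring. arXiv:1502.04963, 2015.
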